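# ONE AGAINST ALL: WHICH GAMES CAN BE COMPOUNDED IN THE FICTITIOUS PLAY PROCESS?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a compound game, player 0 uses one of his $m$ strategies simultaneously in several finite two-person sub-games. Call a sub-game *integrable* if, after side payments that depend only on the opponent's action, player 0 is always indifferent among the opponent's best replies. We show that every compound of integrable sub-games has the *fictitious play property* for almost every vector of fixed costs of player 0's strategies. If the opponents' payoffs are also in general position, the distance to equilibrium at stage $t$ is $O(t^{-1/(2m-2)})$.

Integrability is also necessary, among sub-games in which every best reply of the opponent is the unique best reply to some belief. If such a sub-game is not integrable, adding one zero-sum sub-game makes fictitious play fail, for an open set of payoffs and an open set of initial beliefs of large weight. With further zero-sum and identical payoff sub-games, it fails from a pure first move.

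## 1. Introduction

A player who follows Brown's (1951) *fictitious play* (*FP*) chooses at each stage a best reply to the frequencies of his opponents' past actions. A game has the *FP property* if these frequencies always approach the set of equilibria. The property was established for zero-sum games by Robinson (1951), and for games with identical interests by Monderer and Shapley (1996). Miyasawa (1961) treated $2\times2$ games under a tie-breaking rule, and Berger (2005) treated nondegenerate $2\times K$ games. Liang, Mohammadi and Zhang (2026) extend Berger's result to certain nonlinear evaluations. Chen et al. (2022) study mixtures of competition and cooperation that remain equivalent to a zero-sum or an identical interest game. Shapley (1964) showed that the property can fail in $3\times3$ games.

Sela (1999) introduced *compound games*, in which player 0 faces $n$ opponents separately but must use one strategy against all of them. He proved the *FP* property when all sub-games are zero-sum, when all have identical payoff functions, and, generically, when all are $2\times K$ weighted potential games. Ewerhart and Valkanova (2020) extended these results to zero-sum networks, and to acyclic networks of strategically zero-sum games, of weighted potential games, or of $2\times2$ games. These two papers are the closest to ours, and both give sufficient conditions.

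We give an exact condition on a single sub-game, which we call *integrability*. It holds for zero-sum games, weighted potential games and $2\times K$ games without duplicate opponent strategies, and also for games of none of these types. Our results are as follows.

* Integrable sub-games can be compounded in any number and any combination. The *FP* property holds whenever player 0's cost vector lies outside finitely many hyperplanes. In Sela's three classes there are no exceptional costs (Lemma 3 and Proposition 6).
* If the opponents' payoffs are in general position, then for almost all costs the convergence is polynomial. The exponent depends only on the number of player 0's strategies (Proposition 7).
* Suppose that every best reply of the opponent is somewhere his unique best reply. Then a sub-game can be compounded with every zero-sum game, keeping the *FP* property for almost all costs, **if and only if** it is integrable (Propositions 9 and 10). This statement allows initial beliefs of any weight. For processes that start from a pure first move, the equivalence holds when the partners are finite lists of zero-sum and identical payoff games.

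Several ingredients are borrowed. Integrability develops Sela's *weak weighted potential*: we allow weights of either sign and any number of rows. It is a piecewise linear case of the conservative fields of Bolte and Pauwels (2021). The quantity $E$ of Section 5 generalizes the cumulative duality gap of a zero-sum game, which is constant in continuous time (Harris (1998), Ostrovski and van Strien (2011)). We bound it by adapting the induction of Robinson (1951) and Shapiro (1958), and then use the summability argument of Monderer and Shapley (1996). Our counterexamples are Shapley polygons (Gaunersdorfer and Hofbauer (1995)), built with a reflection law like that of Minkowski billiards (Gutkin and Tabachnikov (2002)).

## 2. An Illustration

We vary Sela's example of a regulated corporation. It charges one price $s$ in $n$ markets, and pays a fixed cost that depends on $s$. In market $i$ it meets a local firm, which charges a price $k$. All prices come from finite lists. The profits of the corporation and of the firm in this market are
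$$s\,[q_i(s)+\alpha_i(k)]\qquad\text{and}\qquad k\,[r_i(k)+\beta_i(s)].$$

If the cross-price effects $\alpha_i$ and $\beta_i$ are both linear and increasing, the market is a weighted potential game. Suppose only that $\beta_i$ is linear and increasing. The function $\alpha_i$ is arbitrary, and need not be monotone. The market is then still integrable (Example 1). Hence, for almost all fixed costs, the firms learn to play an equilibrium.

Now suppose that in one market $\beta_i$ is not affine on the corporation's price list. Let the local firm have two prices, each of which is sometimes strictly better, and let $\alpha_i$ take different values at them. This market is not integrable (Lemma 2). However slight the curvature of $\beta_i$, there is a zero-sum second market in whose presence learning can fail.

## 3. The Fictitious Play Process

The players are $0,1,\dots,n$. Player 0 has strategies $1,\dots,m$, where $m\ge2$, and $\Delta$ is his set of mixed strategies. We write $e_s$ for the unit vectors and $\mathbf 1$ for the vector of ones. Each player $i\ge1$ has finitely many strategies. A mixed profile is denoted by $(x,y)=(x,y_1,\dots,y_n)$.

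A *FP process* starts at some stage $t_0\ge1$ from arbitrary beliefs $(x(t_0),y(t_0))$. At each stage $t\ge t_0$ every player chooses a pure best reply to the current beliefs, and ties are broken arbitrarily. Let the unit vector $a(t)$ be the choice of player 0, and let $k_i(t)$ be that of player $i$. Then
$$x(t+1)=\frac{t\,x(t)+a(t)}{t+1},\qquad y_i(t+1)=\frac{t\,y_i(t)+e_{k_i(t)}}{t+1}.$$
Thus $t_0$ is the weight of the initial beliefs. The process is *classical* if $t_0=1$ and the initial beliefs form a pure profile.

A process *approaches equilibrium* if the distance from $(x(t),y(t))$ to the set of Nash equilibria tends to zero. A game has the *FP property* if all its *FP* processes do so.

## 4. The Model

A *sub-game* is a pair $G=(A,B)$ of matrices with $m$ rows. Their columns $A_k$ and $B_k$ are the payoffs of player 0 and of his opponent when the latter plays $k$. Let $R(x)$ be the set of strategies $k$ that maximize $x\cdot B_k$.

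Given sub-games $G_i=(A_i,B_i)$ and a *cost vector* $c\in\mathbb R^m$, the *compound game* $(G_1,\dots,G_n;c)$ has payoffs
$$u_0(x,y)=x\cdot\Big(\sum_i A_iy_i-c\Big),\qquad u_i(x,y)=x\cdot B_iy_i .$$
Since $c$ can be absorbed into $A_1$, these are exactly Sela's compound games.

**Definition.** A sub-game is *integrable* if there are numbers $d_k$ such that
$$x\cdot A_k+d_k=x\cdot A_l+d_l\qquad\text{for all }x\in\Delta\text{ and }k,l\in R(x).\tag{1}$$

For such a sub-game put $\tilde A_k=A_k+d_k\mathbf 1$, and define $f(x)=x\cdot\tilde A_k$ for $k\in R(x)$. By (1), $f$ is well defined, continuous and piecewise linear. Its homogeneous extension to $\mathbb R^m_+$ is therefore Lipschitz.

The sub-game is *positive* if the $d_k$ can be chosen so that $f(x)-x\cdot\tilde A_k>0$ whenever $k\notin R(x)$. It is *negative* if the same holds with the inequality reversed.

**Example 1.** (a) Suppose that $A_k=\lambda B_k+g-d_k\mathbf 1$ for some $\lambda\neq0$ and $g\in\mathbb R^m$. Then (1) holds, and
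$$f(x)-x\cdot\tilde A_k=\lambda\big(\max_l x\cdot B_l-x\cdot B_k\big).$$
Hence weighted potential games, including games with identical payoffs, are positive. Zero-sum games are negative.

(b) Suppose that the columns $B_k$ are distinct and that, for some vectors $z,g,g'$,
$$A_k=\alpha_kz+\alpha_k'\mathbf 1+g,\qquad B_k=\beta_kz+\beta'_k\mathbf 1+g'.$$
Then $k$ is a best reply exactly when $\zeta=z\cdot x$ lies in the interval $I_k$ on which $\beta_k\zeta+\beta'_k$ is maximal. These intervals have disjoint interiors. Let $\Theta$ be a continuous function with slope $\alpha_k$ on $I_k$. Taking for $d_k$ the constant value of $\Theta(\zeta)-\alpha_k\zeta-\alpha'_k$ on $I_k$ gives (1). This covers the markets of Section 2 with linear $\beta_i$, and all $2\times K$ games with distinct columns $B_k$.

A sub-game is *proper* if every strategy that belongs to some $R(x)$ is the only element of some $R(x')$. Almost all sub-games are proper. Two strategies $k\ne l$ are *adjacent* if $R(x)=\{k,l\}$ for some completely mixed $x$.

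**Lemma 2:** A proper sub-game is integrable if and only if
$$A_k-A_l\in\operatorname{span}\{B_k-B_l,\mathbf 1\}\qquad\text{for all adjacent }k,l.\tag{2}$$

**Proof:** Assume (1), and let $R(x)=\{k,l\}$ with $x$ completely mixed. The vector $\tilde A_k-\tilde A_l$ is orthogonal to all points near $x$ that are orthogonal to $B_k-B_l$. So it is a multiple of $B_k-B_l$, which gives (2).

Assume (2). By properness, the nonempty sets $\Delta_k=\{x:k\in R(x)\}$ are polytopes of full dimension with disjoint interiors. If $\Delta_k\cap\Delta_l$ has dimension $m-2$, then $k$ and $l$ are adjacent. Indeed, a third best reply $j$ at a relative interior point of this facet would be a best reply on the whole facet. Then $B_j,B_k,B_l$ would be collinear, and the middle one would never be the unique best reply.

Consider the differential form that equals $A_k\cdot dx$ on $\Delta_k$. By (2), its jump across each common facet vanishes on vectors tangent to that facet. It is therefore closed, as a distribution, on the interior of $\Delta$. By the Poincaré lemma it is the differential of a Lipschitz function. On $\Delta_k$ this function has the form $x\cdot A_k+d_k$, and its continuity gives (1). ■

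In a compound game, call $x\in\Delta$ *critical* if there is a profile $y$ of mixed best replies to $x$ against which all strategies in the support of $x$ give player 0 the same payoff. The game is *regular* if it has finitely many critical beliefs.

Call $x$ *quasi-strict* if, in every equilibrium $(x,y)$, all pure best replies of player 0 lie in the support of $x$.

The opponents are in *general position* if $\sum_i(|R_i(x)|-1)\le|\operatorname{supp}x|-1$ for all $x$. This holds for almost all $B_1,\dots,B_n$, since a violation makes one of finitely many determinants of payoff differences vanish.

**Lemma 3:** Let $G_1,\dots,G_n$ be integrable. For all $c$ outside a finite union of hyperplanes, the compound game is regular. If the opponents are in general position, then after excluding finitely many further hyperplanes, every $x$ is quasi-strict.

**Proof:** Divide $\Delta$ into finitely many cells according to $\operatorname{supp}x$ and the sets $R_i(x)$. Suppose that a cell contains a critical belief, with associated profile $y$. For every $x'$ in that cell,
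$$\sum_if_i(x')-c\cdot x'=x'\cdot\Big(\sum_i\tilde A_iy_i-c\Big),$$
and the right side does not depend on $x'$. If the cell has more than one point, fix two of them. Equality at these two points confines $c$ to a hyperplane. Outside these hyperplanes, every critical belief is a one-point cell.

Now let the opponents be in general position, and let $x$, with support $I$, fail to be quasi-strict. For some $s\notin I$, the restriction of $c$ to $I\cup\{s\}$ lies in the restriction of
$$\mathbb R\mathbf 1+\sum_i\operatorname{aff}\{A_{ik}:k\in R_i(x)\}.$$
This is one of finitely many affine subspaces of $\mathbb R^{|I|+1}$, each of dimension at most $|I|$. ■

## 5. Identities

In this section all sub-games are integrable. Given a *FP* process, put
$$p(t)=\sum_i\tilde A_iy_i(t)-c,\qquad F(t)=\sum_i\tilde A_{i,k_i(t)}-c,\qquad X(t)=t\,x(t),\qquad P(t)=t\,p(t).$$
From now on $f(X)=\sum_if_i(X)-c\cdot X$. We have
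$$X(t+1)=X(t)+a(t),\qquad P(t+1)=P(t)+F(t).\tag{3}$$
The vector $p(t)$ differs from player 0's vector of expected payoffs by a multiple of $\mathbf 1$. Hence
$$a(t)\cdot P(t)=\max_sP_s(t),\qquad X(t)\cdot F(t)=f(X(t)).$$
Both sequences have bounded increments, because $\max$ and $f$ are Lipschitz. Subtracting $a(t)\cdot F(t)$ from these increments gives
$$[a(t+1)-a(t)]\cdot P(t+1)=O(1),\qquad X(t+1)\cdot[F(t+1)-F(t)]=O(1).\tag{4}$$
The next lemma shows that Robinson's estimate needs only (3) and (4).

**Lemma 4:** Let $X,P,a,F$ be any sequences of vectors that satisfy (3) and (4). Suppose that $a$ and $F$ take values in finite sets whose affine dimensions sum to at most $r$, where $r\ge1$ is an integer. Then
$$E(t):=a(t)\cdot P(t)-X(t)\cdot F(t)=O(t^{1-1/r}).$$

**Proof:** By (3),
$$E(t+1)-E(t)=[a(t+1)-a(t)]\cdot P(t+1)-X(t+1)\cdot[F(t+1)-F(t)].\tag{5}$$
For an interval $[u,v]$ of stages, let $U$ and $V$ be the spans of the increments of $a$ and of $F$ within it. Call $\dim U+\dim V$ its *rank*. We prove by induction on $j\ge1$ that an interval of rank at most $j$ and length at most $N$ satisfies
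$$|E(v)-E(u)|\le C_jN^{1-1/j}.$$
All constants are uniform, since there are finitely many possible sets of increments.

Let $j=1$. If both $a$ and $F$ are constant on the interval, so is $E$. Otherwise we may assume, by symmetry, that $a$ is constant and that $V$ is spanned by a unit vector $w$. By (4), $F$ changes only at stages where $|X(t+1)\cdot w|$ is below a fixed bound. If $a\cdot w\neq0$, the number of such stages is bounded. If $a\cdot w=0$, then $X\cdot w$ is constant and below that bound, and the sum of (5) telescopes to $-X(u)\cdot[F(v)-F(u)]$. In both cases $E(v)-E(u)=O(1)$.

Let $j\ge2$ and $\ell=\lceil N^{1-1/j}\rceil$. Cut $[u,v]$ into at most $N/\ell+1$ pieces of length at most $\ell$, consecutive pieces sharing an endpoint. By induction, the pieces of rank less than $j$ contribute in total
$$O\big((N/\ell+1)\,\ell^{1-1/(j-1)}\big)=O(N^{1-1/j}).$$

A piece of rank $j$ has the same spaces $U,V$ as $[u,v]$. By (3) and (4), throughout such a piece the projections of $P$ on $U$ and of $X$ on $V$ are $O(\ell)$. If there are such pieces, let $u'$ be the start of the first and $v'$ the end of the last. Let $\bar a$ and $\bar F$ be the averages of $a$ and $F$ over $u'\le t<v'$. For $t\in\{u',v'\}$ we have $a(t)-\bar a\in U$ and $F(t)-\bar F\in V$, so
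$$E(t)=\bar a\cdot P(t)-X(t)\cdot\bar F+O(\ell).$$
By (3), the expression $\bar a\cdot P(t)-X(t)\cdot\bar F$ has the same value at $u'$ and at $v'$. Thus $E(v')-E(u')=O(\ell)$. The pieces outside $[u',v']$ have rank less than $j$, and the induction is complete. ■

Let $w(t)=x(t)\cdot p(t)$. The *gap* of player 0 is $g(t)=\max_sp_s(t)-w(t)\ge0$. It is his gain from replacing $x(t)$ by a best reply.

**Lemma 5:** In every compound of integrable sub-games, $g(t)\to0$ and $f(x(t))-w(t)\to0$.

**Proof:** Expanding $X(t+1)\cdot P(t+1)$ by (3), we get
$$(t+1)^2w(t+1)=t^2w(t)+2t\,[w(t)+g(t)]-E(t)+O(1).$$
That is,
$$w(t+1)-w(t)=\frac{2t\,g(t)-E(t)+O(1)}{(t+1)^2}.$$
The sequence $w$ is bounded, and $\sum|E(t)|/t^2<\infty$ by Lemma 4. Hence $\sum g(t)/t<\infty$.

The increments of $g$ are $O(1/t)$. So for each $\varepsilon>0$ there is $\delta>0$ such that $g(t)\ge\varepsilon$ implies $g\ge\varepsilon/2$ on $[t,(1+\delta)t]$. Since the series converges, this happens for only finitely many $t$. Thus $g(t)\to0$. Finally, $f(x(t))-w(t)=g(t)-E(t)/t\to0$. ■

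**Proposition 6:** A compound of integrable sub-games has the *FP* property in each of the following cases:

(i) The sub-games are all positive, or all negative.

(ii) The compound game is regular. In this case $x(t)$ converges.

**Proof:** (i) Let $(x,y)$ be a limit point of the beliefs. By Lemma 5, $x$ is a best reply to $y$, and
$$\sum_i\sum_ky_{ik}\,[f_i(x)-x\cdot\tilde A_{ik}]=0.$$
All terms have the same sign, so each vanishes. Hence $y_i$ is supported on $R_i(x)$.

(ii) Let $x(t)\to\bar x$ along a sequence of stages $t$, and let $I=\operatorname{supp}\bar x$. Fix a small $\delta>0$ and put $t'=\lfloor(1+\delta)t\rfloor$. For large $t$ in the sequence, the beliefs about player 0 stay near $\bar x$ throughout $[t,t']$. So their coordinates in $I$ are bounded away from zero, and each player $i$ uses only strategies in $R_i(\bar x)$.

Since $g\to0$, the coordinates in $I$ of $P(t)$ agree up to $o(t)$, and so do those of $P(t')$. Now
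$$\frac{P(t')-P(t)}{t'-t}=\sum_i\tilde A_i\bar y_i-c,$$
where $\bar y$ is the profile of frequencies during $[t,t')$. Any limit of these profiles shows that $\bar x$ is critical.

The set of limit points of $x(t)$ is therefore finite. It is also connected, because $x(t+1)-x(t)\to0$. So $x(t)$ converges to some $x^*$. Eventually player $i$ uses only $R_i(x^*)$, and with $g\to0$ this makes every limit point an equilibrium. ■

Part (i) contains Sela's three classes of compound games. In part (ii) the sub-games may be of different types, and each may be neither positive nor negative. We also obtain a rate.

**Proposition 7:** In a compound of integrable sub-games, suppose that $x(t)\to x^*$, where $x^*$ is quasi-strict and isolated among the critical beliefs. Then the distance from $(x(t),y(t))$ to the set of equilibria is $O(t^{-1/(2m-2)})$. The constant may depend on the game and on the process.

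**Proof:** See Appendix.

By Lemma 3 and Proposition 6, if the opponents are in general position, then for almost every $c$ this bound holds for every *FP* process.

The exponent cannot be improved beyond $1/m$. Daskalakis and Pan (2014) construct a process with error of order $t^{-1/m}$ in the zero-sum game given by the $m\times m$ identity matrix. The equilibrium of that game satisfies the hypotheses of Proposition 7.

Some exceptional costs must be excluded, as the $2\times2$ example of Monderer and Sela (1996) shows. Their example depends on how ties are broken. In the next one no tie ever occurs.

**Example 8.** Let $n=1$, $c=0$ and
$$A=\begin{pmatrix}1&0&0&-1\\0&0&0&0\end{pmatrix},\qquad B=\begin{pmatrix}-2&0&1&2\\1&0&-1&-3\end{pmatrix}.$$
The game is integrable by Example 1(b). The opponent's best reply changes at $x_1=1/3$, $1/2$ and $2/3$.

Start at $t_0=1$ from $x=(2/5,3/5)$ and $y=(1/2,1/2,0,0)$. None of these thresholds is ever hit exactly. The difference $P_1-P_2$ is always half an odd integer, and it is constant while $1/3<x_1<2/3$.

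Suppose that $x_1$ leaves this interval with $|P_1-P_2|=j-\frac12$. Player 0 switches after $j$ stages, and $x_1$ returns after $\lceil(j+1)/2\rceil$ more. At that point $|P_1-P_2|=\lceil(j+1)/2\rceil+\frac12$. Thus $j\le3$ always, and $x_1$ sweeps the interval back and forth forever.

In an upward sweep with $X_2=N$, column 2 is played $N/2+O(1)$ times, and $x_1$ reaches $2/3$ at stage $3N+O(1)$. So at some limit point $x_1=2/3$ and column 2 has probability at least $1/6$. This is not an equilibrium.

## 6. Sub-games That Are Not Integrable

If (2) fails, player 0's vector of payoffs against the opponent's best reply is not a gradient. Its integral around a suitable small loop of beliefs is then positive. We construct a zero-sum opponent who keeps the beliefs on such a loop, and the positive integral keeps player 0's gap from vanishing.

**Proposition 9:** Let $G$ be proper and not integrable.

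(i) There are a zero-sum game $H$ with $m+1$ columns, numbers $\varepsilon>0$ and $T$, and a nonempty open set of belief profiles with the following property. In every compound game whose payoffs and costs are within $\varepsilon$ of those of $(G,H;0)$, no *FP* process that starts in this set with $t_0\ge T$ approaches equilibrium.

(ii) There are games $H_1,\dots,H_q$, each zero-sum or with identical payoffs, such that for all $c$ near $0$ some classical *FP* process in $(G,H_1,\dots,H_q;c)$ does not approach equilibrium. This process breaks ties by fixed orders on the strategy sets.

**Proof:** See Appendix.

We can now state the characterization.

**Proposition 10:** For a proper sub-game $G$ the following are equivalent.

(a) $G$ is integrable.

(b) Every compound of $G$ with finitely many integrable games has the *FP* property for almost all $c$.

(c) For every zero-sum game $H$, the three-player game $(G,H;c)$ has the *FP* property for almost all $c$.

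(d) In every compound of $G$ with finitely many zero-sum and identical payoff games, for almost all $c$, every classical *FP* process approaches equilibrium.

**Proof:** Lemma 3 and Proposition 6 show that (a) implies (b). By Example 1, (b) implies (c) and (d). By Proposition 9, each of (c) and (d) implies (a). ■

## 7. Concluding Remarks

Call a class of sub-games with $m$ rows *compatible* if every compound of its members has the *FP* property for almost all costs. The integrable games form a compatible class. By Proposition 10, every proper member of a compatible class that contains the zero-sum games is integrable. So, among proper sub-games, Sela's theorem has a unique largest extension of this kind, and membership is decided by the finitely many conditions (2).

This does not say that every compound with a non-integrable sub-game fails. The game $H$ is tailored to $G$, and its stakes are large compared with those of $G$. We have not determined whether zero-sum partners alone suffice in Proposition 9(ii). For $m\ge3$ we have also not determined the best exponent in Proposition 7, which lies between $1/(2m-2)$ and $1/m$.

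As Sela observed, independent and joint fictitious play generate the same paths in compound games. Our results therefore hold for both.

## 8. Appendix

**Proposition 7:** In a compound of integrable sub-games, if $x(t)$ converges to an isolated critical belief $x^*$ that is quasi-strict, then the distance to equilibrium is $O(t^{-\gamma})$, where $\gamma=1/(2m-2)$.

**Proof:** Let $I=\operatorname{supp}x^*$. From some stage on, each player $i$ uses only $R_i(x^*)$. By Lemma 5, all limit points are then equilibria. By quasi-strictness and compactness, the strategies outside $I$ are eventually worse than those in $I$ by a fixed margin. We consider only stages after both things have happened. At these stages the coordinates of $X(t)$ outside $I$ are constant, and $x^*\cdot F(t)=f(x^*)$.

Let a superscript $I$ denote restriction to $I$, and regard $x^*$ and $a(t)$ as vectors in $\mathbb R^I$. Put
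$$\xi=X^I-(\mathbf 1\cdot X^I)\,x^*,\qquad \pi=P^I-(x^*\cdot P^I)\,\mathbf 1,\qquad M=|\xi|+|\pi|,\qquad Q=\xi\cdot\pi .$$
Then $|Q|\le M^2$. Also $M(t)=o(t)$, since $x(t)\to x^*$ and $g(t)\to0$.

*Step 1: $Q$ is almost increasing.* The increments of $\xi$ and $\pi$ are $\alpha=a-x^*$ and $\varphi=F^I-f(x^*)\mathbf 1$. They lie in the subspaces of $\mathbb R^I$ orthogonal to $\mathbf 1$ and to $x^*$, respectively. When $(X,P,a,F)$ is replaced by $(\xi,\pi,\alpha,\varphi)$, the first expression in (4) is unchanged and the second changes by $O(1)$. So Lemma 4 gives
$$\alpha\cdot\pi-\xi\cdot\varphi=O(t^{1-\gamma}).$$
Since $x^*\cdot\pi=0$ and $x^*$ is positive on $I$, we have $\alpha\cdot\pi=\max_s\pi_s\ge\kappa|\pi|$ for some $\kappa>0$. Hence
$$Q(t+1)-Q(t)=\alpha\cdot\pi+\xi\cdot\varphi+O(1)\ge2\kappa|\pi(t)|-O(t^{1-\gamma}).\tag{6}$$

*Step 2: a large $\xi$ moves $\pi$.* We claim that for some $\theta\in(0,1)$,
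$$|\pi(t+N)-\pi(t)|\ge\theta|N|\qquad\text{whenever }1\le|N|\le\theta|\xi(t)|.\tag{7}$$
Otherwise there is a sequence of pairs $(t,N)$ along which $|N|/|\xi(t)|\to0$ and the average of $\varphi$ between $t$ and $t+N$ tends to zero. In particular $|\xi(t)|\to\infty$. Pass to a subsequence on which $\xi(t)/|\xi(t)|\to u$ and the opponents' frequencies in these windows tend to $\bar y$.

If player $i$ uses $k$ at a stage $\tau$ of a window, then for every $l\in R_i(x^*)$,
$$0\le X(\tau)\cdot(B_{ik}-B_{il})=\xi(\tau)\cdot(B_{ik}-B_{il})^I+O(1).$$
Divide by $|\xi(t)|$ and pass to the limit. Every $k$ in the support of $\bar y_i$ maximizes $u\cdot B^I_{ik}$ over $R_i(x^*)$. Thus $\bar y$ is a profile of best replies to $x^*+\varepsilon u$ for all small $\varepsilon>0$. It also makes player 0 indifferent on $I$. All these beliefs are critical, contrary to the isolation of $x^*$.

*Step 3: a large $M$ increases $Q$.* Let $M(t)$ be large and $N=\lceil M(t)\rceil$. Either $|\pi(t)|\ge M(t)/2$, or (7) applies with the step $\pm\lfloor\theta M(t)/2\rfloor$. In both cases $|\pi|$ exceeds a fixed multiple of $N$ somewhere in $[t,t+N]$, and somewhere in $[t-N,t]$. Since $\pi$ has bounded increments, the sum of $|\pi|$ over each interval exceeds a fixed multiple of $N^2$. By (6), there are $\beta,C_1>0$ such that for large $t$,
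$$M(t)\ge C_1t^{1-\gamma}\ \Longrightarrow\ Q(t+N)-Q(t)\ge\beta N^2\ \text{ and }\ Q(t)-Q(t-N)\ge\beta N^2.\tag{8}$$

*Step 4: $M(t)=O(t^{1-\gamma})$.* Let $C_2=2C_1\max(1,\beta^{-1/2})$, and suppose that $M(T)\ge C_2T^{1-\gamma}$ for a large $T$.

Assume first that $Q(T)\ge0$. Put
$$T_0=T,\qquad N_j=\lceil M(T_j)\rceil,\qquad T_{j+1}=T_j+N_j,\qquad Q_j=Q(T_j).$$
By induction, (8) applies at $T_j$ as long as $T_j\le2T$, because $M(T_j)^2\ge Q_j\ge Q_1\ge\beta M(T)^2$ for $j\ge1$. It gives $Q_{j+1}\ge Q_j+\beta N_j^2$. Therefore
$$Q_{j+1}\ge(1+\beta)Q_j,\qquad N_j\le\sqrt{Q_{j+1}/\beta}.$$
For the first $j$ with $T_j>2T$, summing a geometric series yields
$$T\le\sum_{i<j}N_i=O(\sqrt{Q_j})=O(M(T_j)).$$
But $M(t)=o(t)$ implies $T_j\le3T$ and $M(T_j)=o(T)$, a contradiction.

If $Q(T)<0$, take $T_{j+1}=T_j-N_j$ and $Q_j=-Q(T_j)$, and stop at the first $T_j<T/2$. The second inequality in (8) gives the same contradiction.

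*Step 5: the distance to equilibrium.* By Step 4, $x(t)-x^*=O(t^{-\gamma})$. Let $Y^*$ be the nonempty polytope of profiles of best replies to $x^*$ that make player 0 indifferent on $I$. By Step 4, $y(t)$ violates its defining constraints by $O(t^{-\gamma})$.

Hoffman (1952) proved that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. So $y(t)$ is within $O(t^{-\gamma})$ of some $y'\in Y^*$. For large $t$ the strategies outside $I$ remain worse against $y'$. Thus $(x^*,y')$ is an equilibrium. ■

**Proposition 9:** If $G$ is proper and not integrable, then convergence fails (i) robustly, from initial beliefs of large weight, in a compound with one zero-sum game, and (ii) for a classical process and all small $c$, in a compound with zero-sum and identical payoff games.

**Proof:** By Lemma 2 there is a completely mixed $\mu$ with $R(\mu)=\{k,l\}$ at which (2) fails. Put
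$$\nu=B_k-B_l,\qquad J=A_k-A_l-[\mu\cdot(A_k-A_l)]\,\mathbf 1 .$$
These vectors are linearly independent and orthogonal to $\mu$, so $m\ge3$. Near $\mu$, the opponent in $G$ plays $k$ if $\nu\cdot x>0$ and $l$ if $\nu\cdot x<0$. Coordinates are read modulo $m$.

Steps 1–4 construct an idealized motion with an attracting cycle. Steps 5 and 6 show that fictitious play follows it. Step 7 treats classical processes.

*Step 1: a loop.* The plane vectors $\mu_s(\nu_s,J_s)$ span $\mathbb R^2$ and sum to zero. Renumber the strategies so that the nonzero ones are in counterclockwise order of direction. Placed head to tail, they trace a convex polygon counterclockwise.

Translate the polygon so that the vertical axis meets its interior and no vertex. The first coordinates of its vertices are
$$\theta_j=\theta_0+\sum_{s=1}^j\mu_s\nu_s\neq0 .$$
Let $\kappa_j$ be the measure of $\{u\in[0,1]:\theta_{j-1}+u\mu_j\nu_j>0\}$. Then
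$$\Gamma:=\sum_{j=1}^m\kappa_j\mu_jJ_j>0,\tag{9}$$
because $\Gamma$ is the length of the chord cut out by the vertical axis.

Choose $w$ with $\nu\cdot w=\theta_0$. For small $\delta>0$ put $\rho=1+\delta$ and $b^0=\mu+\delta w$. Obtain $b^j$ from $b^{j-1}$ by multiplying coordinate $j$ by $\rho$, so that $b^{j+m}=\rho b^j$. Let $N=m(m-1)$ and $\Lambda=\rho^{m-1}$. Then $b^N=\Lambda b^0$, and for $0\le j\le N$,
$$b^j=\mu+O(\delta),\qquad \nu\cdot b^j=\delta\theta_j+O(\delta^2).\tag{10}$$

For small $\eta\ge0$ define vectors $h^j$, the *walls*, by
$$h^j\cdot X=\frac{X_j}{b^j_j}-(1-\eta)\frac{X_{j+1}}{b^j_{j+1}}-\eta\,\frac{X_{j-1}}{b^j_{j-1}} .$$
We have $h^{j+m}=h^j/\rho$ and $h^j\cdot b^j=0$. Moreover $h^j\cdot b^i<0$ for $i\not\equiv j \pmod m$. Indeed, for $j<i<j+m$, passing from $b^j$ to $b^i$ leaves coordinate $j$ unchanged, raises coordinate $j+1$, and lowers no coordinate.

*Step 2: the ideal motion.* A *state* is a pair $(X,D)$. The coordinate $D_s$ will stand for the amount by which the cumulative payoff of strategy $s$ falls short of the largest one. *Run $j$* starts from a state with $D_j=0$ and has two parts.

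* *Flight.* Put $X'=X+ue_j$, with $u$ determined by $h^j\cdot X'=0$. Let $\tau$ be the length of the part of this segment on which the product with $\nu$ is positive. Put $D'=D+\tau(J_j\mathbf 1-J)$.
* *Bounce.* Put $D''=D'+\lambda h^j$, where $\lambda=b^j_{j+1}D'_{j+1}/(1-\eta)$. Then $D''_{j+1}=0$.

The run is *admissible* if all coordinates of $D,D',D''$ other than $D_j,D'_j,D''_{j+1}$ are positive.

If $X=b^{j-1}$, then $X'=b^j$. By (10), neither endpoint is orthogonal to $\nu$, so $\tau$ is a linear function of $X$ near $b^{j-1}$. There the run is given by a linear map $\Phi_j(X,D)=(X',D'')$. Let $\Phi=\Phi_N\cdots\Phi_1$, which acts on the space $\{D_1=0\}$. It is block triangular, since $X'$ does not depend on $D$.

*Step 3: an admissible cycle for $\eta=0$.* Start from $X=b^0$. During run $j$, regard the $m-1$ numbers $b^j_sD_s$, $s\ne j$, as *tokens* located at the positions $s$. Since $b^j_s=b^{j-1}_s$ for $s\ne j$, their values carry over from one run to the next. The bounce moves the token at $j+1$ to position $j$ and changes no value. By (10), the flight adds to the token at $s$ the amount
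$$b^j_s\,\tau\,(J_j-J_s)=\delta\,\mu_s\kappa_j\mu_j(J_j-J_s)+O(\delta^2).$$

Follow one token. Its offset $s-j$ cycles through $m-1,\dots,1$ with period $m-1$, while $j$ cycles with period $m$. These periods are coprime. So in $N$ runs the token meets each ordered pair $(s,j)$ with $s\neq j$ exactly once, and returns to its position. By (9) and $\mu\cdot J=0$, the total gain of the token that starts at $s$ is
$$\gamma_s=\delta\Gamma+O(\delta^2).$$
The final value $\hat D$ of $D$ thus satisfies $\Lambda b^0_s\hat D_s=b^0_sD_s+\gamma_s$ for $s\ne1$. Hence the $D$-block of $\Phi$ is $\Lambda^{-1}$ times the identity, and $\Phi(b^0,D^*)=\Lambda\,(b^0,D^*)$, where
$$b^0_sD^*_s=\frac{\gamma_s}{\Lambda^2-1}=\frac{\Gamma}{2(m-1)}+O(\delta)\qquad(s\ne1).$$
The tokens vary by only $O(\delta)$ during the $N$ runs, so for small $\delta$ all these runs are admissible.

Fix such a $\delta$. We take it small enough that, along the whole loop, the opponent's strategies other than $k$ and $l$ are strictly inferior.

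*Step 4: the cycle attracts for small $\eta>0$.* The points $b^j$ do not depend on $\eta$, and $\Phi$ is continuous in $\eta$. So for small $\eta$ the $D$-block has spectral radius below $\Lambda$. The solution $D^*$ of $\Phi(b^0,D^*)=\Lambda(b^0,D^*)$ is then continuous in $\eta$, and its runs remain admissible.

To study the $X$-block, measure $X$ by $z_s=X_s/b^{j-1}_s$ before run $j$, and by $z_s=X_s/b^j_s$ after it. The run replaces $z_j$ by $(1-\eta)z_{j+1}+\eta z_{j-1}$ and leaves the other coordinates unchanged. So a *round*, consisting of runs $1,\dots,m$, acts on $z$ by a stochastic matrix whose last column has all entries at least $\eta^m$. Such a matrix multiplies $\max z-\min z$ by at most $1-\eta^m$. Its eigenvalue 1 is therefore simple, and its other eigenvalues are smaller in modulus. It follows that $\Lambda$ is a simple and strictly dominant eigenvalue of $\Phi$.

We need two more facts for small $\eta$. First, the unique largest coordinate of $-h^1$ is coordinate 2. Second,
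$$\text{the cone generated by }h^1,\dots,h^m\text{ and }\pm\mathbf 1\text{ is }\mathbb R^m.\tag{11}$$
By separation, (11) says that $u=0$ is the only vector with $\mathbf 1\cdot u=0$ and $h^s\cdot u\le0$ for all $s$. For $\eta=0$ this holds because $u_s>0$ forces $u_{s+1}>0$. It persists for small $\eta$ by compactness of the unit sphere. Fix $\eta>0$ with all these properties.

Normalize states by $\mathbf 1\cdot X=1$. Let $\Psi$ be $\Phi$ followed by normalization, and let $\omega^*$ be the normalization of $(b^0,D^*)$. The derivative of $\Psi$ at its fixed point $\omega^*$ has spectral radius less than one. So, in a suitable norm, $\Psi$ is a contraction of a closed ball $\mathcal U$ centered at $\omega^*$ in the space $\{\mathbf 1\cdot X=1,\ D_1=0\}$.

We take $\mathcal U$ so small that the strict inequalities above hold for the $N$ runs from each of its points. These are admissibility, $u>0$, the signs of $\nu\cdot X$ at the corners, and the inferiority of the strategies other than $k,l$. They also include $h^i\cdot X<0$ along flight $j$ for $i\not\equiv j-1,j$, and $h^{j-1}\cdot X'<0$ at its end.

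*Step 5: fictitious play follows the ideal motion.* Let $H^L$ be the zero-sum game with columns $0,1,\dots,m$ in which player 0's payoff vectors are
$$-A_l\quad\text{(column 0)},\qquad -A_l-Lh^s\quad\text{(column }s\text{)}.$$
Players 1 and 2 are the opponents in $G$ and $H^L$. An *$L$-game* is a compound game whose payoff entries and costs are within $1/L$ of those of $(G,H^L;0)$. In such a game put
$$X(t)=t\,x(t),\qquad P(t)=t\Big(\sum_iA_iy_i(t)-c\Big),\qquad D(t)=\big(\max_sP_s(t)\big)\mathbf 1-P(t).$$
Player 0's gap is $x(t)\cdot D(t)/t$. Player 2's cumulative advantage from column $s$ over column 0 is
$$Y_s(t)=Lh^s\cdot X(t)+O(t/L).$$
When player 0 plays $i$, it changes by $Lh^s_i+O(1/L)$.

**Claim.** Let $L\to\infty$ along a sequence. For each $L$ take an $L$-game, a *FP* process, and a stage $t\ge L^2$ at which player 2 plays 0. Suppose that $(X(t),D(t))/t\to(X,D)$, a positive multiple of the state before run $j$ on the ideal path from a point of $\mathcal U$. Then there are stages $t'>t$ at which player 2 plays 0 and
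$$(X(t'),D(t'))/t\to\Phi_j(X,D).$$

Rescaling $h^j$ does not affect the run, so we may take $1\le j\le m$.

Consider the flight. Suppose that player 0 plays $j$ and player 2 plays 0. Up to a multiple of $\mathbf 1$ and an error $O(1/L)$, the increment of $P$ is $J$ when player 1 plays $k$, and zero when he plays $l$. Player 1 follows the sign of $\nu\cdot X$ at all but $o(t)$ stages, since the ideal flight either avoids the hyperplane $\nu\cdot X=0$ or crosses it transversally. So the state divided by $t$ follows the ideal flight up to $o(1)$. By admissibility, player 0 keeps playing $j$.

Meanwhile $Y_{j-1}$ is nonpositive at the start and strictly decreasing, and $Y_s<0$ for $s\not\equiv j-1,j$. Hence player 2 first leaves column 0 after $ut+o(t)$ stages, and he moves to column $j$. At that stage the state is $t(X',D')+o(t)$, and $0\le Y_j=O(L)=o(t)$.

For the bounce, define
$$\psi(r)=\max_s\,(-D'_s-rh^j_s).$$
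This function is piecewise linear. By admissibility, it vanishes at $0$ and $\lambda$, is negative between them, and is positive beyond $\lambda$.

Suppose that player 2 has played $j$ for $rt/L$ stages, where $r\le2\lambda$. Note that $t/L\to\infty$. Then $X$ has moved by $o(t)$, so the columns other than $0$ and $j$ remain inferior. The vector $P$ has moved by $-rt\,h^j+o(t)$. Outside any fixed neighborhood of the kinks of $\psi$, and for large $L$, player 0's choice $s$ therefore satisfies $h^j_s=-\psi'(r)$. Summing the increments of $Y_j$ gives, uniformly in $r$,
$$Y_j=-t\,\psi(r)+o(t).$$
For $r$ below a fixed positive number, player 0 still plays $j$ and $Y_j$ strictly increases, so player 2 does not return early. It follows that he returns to column 0 at $r=\lambda+o(1)$. The state is then $t(X',D'')+o(t)$, which proves the Claim.

The argument used only the initial values of $X$ and $D$ and the subsequent increments of $X$ and $P$.

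*Step 6: proof of (i).* Apply the Claim $N$ times and use the compactness of $\mathcal U$. We obtain numbers $\epsilon(L)\to0$ with the following property. In any $L$-game, suppose that player 2 plays 0 at a stage $t\ge L^2$ with normalized state $\omega\in\mathcal U$. Then he plays 0 at a later stage whose normalized state is within $\epsilon(L)$ of $\Psi(\omega)$. At that stage $D_1=0$ exactly, because the other coordinates of $D$ are positive.

For large $L$ the new state is again in $\mathcal U$, since $\Psi$ is a contraction. So the process returns to $\mathcal U$ infinitely often. On $\mathcal U$ player 0's gap is bounded away from zero. Hence the process does not approach equilibrium.

It remains to find initial beliefs. Let $x$ be the normalization of $b^0+ue_1$ for a small $u>0$, so that $h^s\cdot x<0$ for all $s$. By (11), there are $\sigma_s\ge0$ such that $\sum_s\sigma_sh^s$ equals the $D$-part of $\omega^*$ up to a multiple of $\mathbf 1$. Let $y_1$ be the pure strategy $l$. Let $y_2$ give probability $\sigma_s/L$ to each column $s\ge1$, and the rest to column 0. Player 0's payoff vector is then
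$$-\sum_s\sigma_sh^s+O(1/L).$$
Fix a large $L$. In every $L$-game, the normalized state is interior to $\mathcal U$ and column 0 is player 2's unique best reply. The same holds, uniformly over $L$-games, for all nearby beliefs. This proves (i) with $H=H^L$, $\varepsilon=1/L$ and $T=L^2$.

*Step 7: proof of (ii).* We lead a classical process into $\mathcal U$ with the help of extra opponents whose effects cancel afterwards.

Since $m\ge3$, there is an interior point $\bar\omega=(\bar X,\bar D)$ of $\mathcal U$ such that $h^0\cdot\bar X=0$ and $\bar X$ is not proportional to $b^0$. Let $\Sigma$ consist of the boundary of $\Delta$ and of the beliefs proportional to $\bar X-ue_1$, for $0\le u\le\bar X_1$. On this segment $h^0\cdot x\ge0$, with equality only at $\bar X$.

The ideal path from $\bar\omega$ stays in the interior of $\Delta$. After its starting point it satisfies $h^0\cdot X<0$, except at the ends of rounds. There the ratio $\max z/\min z$ is strictly smaller than at $\bar X$, by Step 4. The path converges to the loop through $b^0$, which also misses $\Sigma$. So, from the end of its first flight on, the ideal path stays at a positive distance from $\Sigma$.

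Since $\Psi$ is a contraction, the errors $\epsilon(L)$ accumulate to only $O(\epsilon(L))$. The Claim controls the intermediate corners, and $X$ is coordinatewise monotone between them. We can therefore fix a large $L$, a neighborhood $\mathcal V\subset\mathcal U$ of $\bar\omega$, and $\zeta>0$ with the following property. If a process in an $L$-game is in $\mathcal V$ at a stage $T\ge L^2$ and player 2 plays 0, then after the first flight $x(t)$ stays at distance at least $\zeta$ from $\Sigma$.

Choose a large $T$ and a positive integer vector $Z$ with sum $T$, such that $Z/T$ is close to $\bar X$ and $h^s\cdot Z<0$ for all $s$. Then $(Z/T,\bar D)$ is interior to $\mathcal V$. Prescribe the following *opening*. Start from $X(1)=e_1$. Play strategy 2 exactly $Z_2$ times, then strategy 3 exactly $Z_3$ times, and so on through $m$. Finally play strategy 1 until $X(T)=Z$.

The beliefs $x(1),\dots,x(T-1)$ are distinct. They lie within $\zeta/2$ of $\Sigma$, and they are off the segment covered by the first flight from $Z$. So they have pairwise disjoint neighborhoods $O_1,\dots,O_{T-1}$ that no such continuation from $Z$ ever visits.

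Fix $t<T$ and any vector $v^t\in\mathbb R^m$. We construct two opponents whose joint contribution to the increment of $P$ is $v^t$ at the belief $x(t)$, up to a multiple of $\mathbf 1$, and is zero at all rational beliefs outside $O_t$. For $0<\varepsilon_0<\varepsilon_1$ consider the affine functions
$$\ell_0(x)=v^t\cdot(x-x(t))+\varepsilon_0,\qquad \ell_s(x)=x_s-x_s(t)+\varepsilon_1\quad(1\le s\le m).$$
On $\Delta$ each is the product of $x$ with a payoff vector, which we also denote by $\ell_i$. At $x(t)$ the smallest of them is $\ell_0$, and it is positive. For small $\varepsilon_1$ their minimum is negative outside $O_t$. Perturb their constant terms slightly, so that no two of them agree at a rational belief.

The first opponent plays the zero-sum game in which player 0's columns are $\ell_0,\dots,\ell_m$. The second plays the identical payoff game with columns $-\ell_0,\dots,-\ell_m$ and $0$. At a rational belief outside $O_t$ both choose the index of the smallest $\ell_i$, so their columns cancel. At $x(t)$ the first chooses $\ell_0$ and the second chooses $0$, as required.

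Add such a pair for each $t<T$ to $G$ and $H^L$, and let all players break ties by fixed orders. As first moves, let player 0 choose 1, player 1 choose $l$, player 2 choose column 1, and each pair choose cancelling columns. For $c=0$ we get $P(1)=-Lh^1$, so player 0's unique best reply is 2.

Now choose $v^1,\dots,v^{T-1}$ successively. For $t+1<T$, make the prescribed action the unique maximizer of $P(t+1)$. At the last step, make $D(T)=T\bar D$. The process follows the opening and reaches the interior of $\mathcal V$, where player 2 plays 0.

Player 0's choices in the opening are strict, and the opponents' choices do not depend on $c$. So the same happens for all $c$ near $0$. All beliefs in a classical process are rational, so from stage $T$ on the added pairs cancel. Steps 5 and 6 then apply, and player 0's gap does not tend to zero. ■
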